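# Rank-One Errors at the Local Minima of Generic Deep and Wide Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep networks can have suboptimal local minima even when every layer has more neurons than there are training samples. We show that, generically, all these minima obey one algebraic restriction. For almost every set of inputs, and after almost every arbitrarily small perturbation of the first layer's activation function, the backpropagated errors at *every* local minimum form a matrix of rank at most one in each layer after the first. This holds at any depth, for any smooth loss and any fixed labels. Consequently, a deep and wide classifier with three or more classes has no local minimum of the cross-entropy loss at all. In regression, every local minimum fits the targets exactly outside a single output direction. For scalar regression we obtain a partial converse to the known construction of local minima by neuron splitting. The rank bound is sharp, and it fails for exceptional inputs.

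## I. Introduction

A long-standing hope in the theory of neural networks is that enough width leaves the training loss without suboptimal local minima. The classical argument applies when a hidden layer has at least as many neurons as there are samples. For almost all parameters the activations of that layer have full rank, and under further rank conditions a critical point of this kind is globally optimal [1], [2], [3]. Local minima are not typical parameter values, however, and they may all lie in the excluded null set.

Petzka and Sminchisescu [4] showed that this null set matters. By splitting the neurons of a small network, they produced suboptimal local minima in deep and arbitrarily wide sigmoid networks. They also found that splitting in a deep network gives a local minimum only if a certain matrix $D$ vanishes. They gave sufficient conditions for $D=0$, suggested that this requirement makes local minima rare, and asked how frequent and how degenerate minima of high loss are. Later work found more counterexamples [5], and most positive results have concerned weaker properties, such as the existence of descent paths.

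Here we return to the local minima themselves, and we exclude no parameter values. We place the genericity in the learning problem: in the inputs, and in the activation function of the first layer. The later layers may use the exact sigmoid.

Each of the sufficient conditions in [4] forces the matrix of backpropagated errors, indexed by neurons and samples, to have rank at most one. We prove that rank at most one is generically *necessary*, for all local minima of wide networks and not only for those obtained by splitting. For the cross-entropy loss with three or more classes, the output error at a critical point has rank at least two. Local minima are then impossible at every depth.

Counting equations does not prove this. A wide network has far more parameters than the data have coordinates, and its stationarity equations can be dependent in many ways. Our proof combines Sard's theorem with the positive semidefiniteness of the Hessian. Together they give a constraint that involves only the first layer, so the rest of the network can be treated as an arbitrary smooth function.

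## II. Related Work

Gori and Tesi [1], Poston et al. [2] and Nguyen and Hein [3] proved global optimality of critical points under rank assumptions. Wang [6] recently treated more general architectures, again outside a null set of parameters. Venturi et al. [7], Nguyen [8] and Li et al. [9] showed that width removes bad valleys or basins. These results allow flat regions of suboptimal local minima.

Such regions were constructed by Fukumizu and Amari [10] for one hidden layer and by Petzka and Sminchisescu [4] for deep networks. Fukumizu et al. [11] showed that splitting with several outputs gives saddle points, under a nondegeneracy hypothesis on a matrix analogous to $D$. Şimşek et al. [12] and Ding et al. [13] studied the geometry of split critical points further. We make no hypothesis on the critical point, and we do not assume that it comes from splitting.

Ding et al. [5] constructed suboptimal local minima at any depth and width, for generic inputs and a large class of smooth activations. Their labels are chosen after the inputs, whereas ours are fixed first. They leave open whether some combination of depth and random perturbation removes all suboptimal local minima. Corollary 3 gives such a combination for classification.

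Local minima can also be removed by changing the model. Liang et al. [14] add a special neuron and a regularizer. Closest in spirit to our work, Soudry and Carmon [15] perturb the slopes of a piecewise linear network independently for each neuron and each sample. Our perturbation is one function shared by the whole first layer. It preserves the permutation symmetry and the splitting construction, and it does not remove the minima with rank-one error.

Sard's theorem was applied to sigmoid networks by Sontag [16]. Our treatment of coinciding pre-activations is related in spirit to the rigid patterns of synchrony of Golubitsky et al. [17].

## III. Main Results

We consider fully connected networks with $L\ge 2$ layers of sizes $n_1,\dots,n_L$, input dimension $d$ and $m=n_L$ outputs,
$$f(x)=W^L\sigma_{L-1}\big(\cdots\sigma_1(W^1x+b^1)\cdots\big)+b^L .$$
The inputs are $X=(x_1,\dots,x_N)$ and the **loss** is $\mathcal L=\sum_\alpha \ell_\alpha(f(x_\alpha))$. The functions $\ell_\alpha:\mathbb R^m\to\mathbb R$ encode the labels and are smooth, which always means $C^\infty$. The activations $\sigma_2,\dots,\sigma_{L-1}$ are smooth with positive derivative, as are the sigmoid, tanh and softplus.

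The network is **wide** if every hidden layer has at least $N$ neurons. A **local minimum** is a finite parameter vector that minimizes $\mathcal L$ on a neighborhood, not necessarily strictly. The **error matrix** $\Delta^l\in\mathbb R^{n_l\times N}$ has as column $\alpha$ the gradient of $\ell_\alpha(f(x_\alpha))$ with respect to the pre-activations of layer $l$.

**Definition 1.** Let $\sigma_\omega=\sigma_0+\sum_{k=1}^K\omega_k\varphi_k$, where $\sigma_0$ and the $\varphi_k$ are smooth, and $\omega$ ranges over an open set $\Omega\subset\mathbb R^K$ on which $\sigma_\omega'>0$. The family is **rich** if a linear combination of the $\varphi_k$ can take arbitrarily prescribed values and first derivatives at any $Nn_1$ distinct points.

The **sigmoid family** is given by
$$\sigma_0(t)=\frac1{1+e^{-t}},\qquad \varphi_k=\sigma_0^{\,k},\qquad K=2Nn_1,\qquad \Omega=\Big\{\sum_k k|\omega_k|<\epsilon\Big\}$$
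for any $0<\epsilon\le1$. It is rich by Hermite interpolation. Its members are bounded, analytic, increasing and uniformly within $\epsilon$ of the sigmoid.

Throughout, $\sigma_1=\sigma_\omega$ belongs to a rich family. The phrase **for almost every $(X,\omega)$** refers to Lebesgue measure, after the architecture, the other activations and the functions $\ell_\alpha$ have been fixed.

### A. The Rank of the Error at a Local Minimum

**Theorem 2.** *For a wide network and almost every $(X,\omega)$, every local minimum satisfies*
$$\operatorname{rank}\Delta^l\le1\qquad\text{for all }2\le l\le L .$$

**Corollary 3.** *Consider a wide network of any depth with $m\ge3$ outputs and the softmax cross-entropy loss. For almost every $(X,\omega)$ and every assignment of class labels, the loss has no local minimum.*

The infimum of this loss is approached only as parameters diverge, so any local minimum would have been suboptimal.

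**Corollary 4.** *Consider a wide network with the loss $\sum_\alpha\|f(x_\alpha)-y_\alpha\|^2$. Let $\bar Y$ be the $m\times N$ matrix of centered targets. For almost every $(X,\omega)$, the residuals at any local minimum are all multiples of one vector, and*
$$\mathcal L\le\|\bar Y\|_{\rm op}^2 .$$

For comparison, the best constant predictor has loss $\|\bar Y\|_F^2$. With one-hot targets from $m\ge2$ classes of equal size, every local minimum has at most a fraction $1/(m-1)$ of that loss.

### B. Degeneracy of the Remaining Local Minima

With one output, $\Delta^L$ has rank at most one automatically. Theorem 2 then constrains the hidden layers.

**Theorem 5.** *Consider a wide network with $L\ge3$, one output and the squared loss. Let $\sigma_1$ belong to the sigmoid family and let the other activations be the sigmoid $\sigma_0$. For almost every $(X,\omega)$ the following holds at every local minimum, where $\Sigma$ is the set of samples that are not fitted exactly.*

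*(a) In each hidden layer $l\ge2$, any two neurons with nonzero rows in $\Delta^l$ have proportional vectors of slopes $\sigma_0'$ on $\Sigma$.*

*(b) Let $k_l$ be the number of distinct functions computed by the neurons of layer $l$. Put $k_0=d$ and $P=\sum_{l=1}^{L-1}k_l(k_{l-1}+1)$. If $|\Sigma|\ge P+2$, then $f$ is computed by a network with hidden layers of sizes $k_1,1,\dots,1$.*

The examples of [4] come from networks with one neuron per hidden layer. By part (b), this collapse is forced beyond the first layer, unless the distinct neurons already have about as many parameters as there are unfitted samples.

### C. Arbitrary Smooth Networks after the First Layer

The results above follow from a statement that makes no assumption on the later layers. Write $n=n_1$ and $\tilde x_\alpha=(x_\alpha,1)$. Let $A$ be the $n\times N$ matrix with rows $a_j=[\sigma_\omega(\langle w_j,\tilde x_\alpha\rangle)]_\alpha$, where $w_j\in\mathbb R^{d+1}$ includes the bias. Consider
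$$\mathcal L(\theta)=\Psi(Z,\psi),\qquad Z=VA+b\mathbf 1^{\top},\qquad \theta=(w,V,b,\psi).$$
Here $V\in\mathbb R^{q\times n}$ and $b\in\mathbb R^q$, the vector $\psi$ holds all further parameters, and $\Psi$ is any smooth function that does not depend on $(X,\omega)$. Put $\Delta=\nabla_Z\Psi$.

**Theorem 6.** *For almost every $(X,\omega)$, every local minimum at which $\mathbf 1,a_1,\dots,a_n$ are linearly dependent satisfies $\operatorname{rank}\Delta\le1$.*

The dependence is automatic if $n\ge N$. It also holds at any width when a first-layer neuron has been split.

## IV. Notation

We use the setting of Theorem 6, abbreviate $\sigma=\sigma_\omega$, and write $\circ$ for the entrywise product. Put $z_{j\alpha}=\langle w_j,\tilde x_\alpha\rangle$. Neuron $j$ is **constant** if the first $d$ coordinates of $w_j$ vanish.

The **signal** of neuron $j$ is $s_j=\Delta^\top v_j\in\mathbb R^N$, where $v_j$ is column $j$ of $V$. It lies in the row space $S$ of $\Delta$, and
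$$\nabla_{w_j}\mathcal L=\sum_\alpha s_{j\alpha}\,\sigma'(z_{j\alpha})\,\tilde x_\alpha. \tag{1}$$
The signals and all other components of $\nabla_\theta\mathcal L$ depend on $(w,X,\omega)$ only through $A$.

Let $\mathcal T$ be the set of values taken by the $z_{j\alpha}$. The **mass** of $t\in\mathcal T$ is
$$\mu(t)=\sum_{(j,\alpha):\,z_{j\alpha}=t}s_{j\alpha}.$$
We identify a direction $\dot\omega$ with the function $\varphi=\sum_k\dot\omega_k\varphi_k$. The derivative of the loss in this direction is
$$\partial_\varphi\mathcal L=\sum_{t\in\mathcal T}\mu(t)\varphi(t). \tag{2}$$

A **dependency** is a vector $\lambda\in\mathbb R^N$ with $\sum_\alpha\lambda_\alpha\tilde x_\alpha=0$. By (1), each $s_j\circ\sigma'(z_j)$ is a dependency at a critical point.

The inputs are in **general position** if, for every forest on $\{1,\dots,N\}$ with at most $d$ edges, the differences $x_\alpha-x_\beta$ along its edges are linearly independent. The differences along a forest can be prescribed freely, so this holds for almost every $X$. It has two consequences.

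- **(G1)** Any $d+1$ or fewer of the $\tilde x_\alpha$ are linearly independent. Hence a nonzero dependency has at least $d+2$ nonzero entries. Each set of $d+2$ indices supports exactly one nonzero dependency, up to scale.
- **(G2)** If neuron $j$ is not constant, each level set of $\alpha\mapsto z_{j\alpha}$ has at most $d$ elements. A dependency whose entries sum to zero on each of these level sets is zero.

For (G1), apply the definition to a star. For (G2), connect each level set by a star. All differences along this forest lie in one hyperplane through the origin. The forest therefore has fewer than $d$ edges, and its differences are independent. A dependency with zero sums on the level sets is a linear relation among these differences.

Finally, suppose that $c_0\mathbf 1+\sum_jc_ja_j=0$. For $\eta\in\mathbb R^q$, the **shear** $\theta_\eta$ replaces each $v_j$ by $v_j+c_j\eta$ and $b$ by $b+c_0\eta$. It leaves $z$, $Z$, $\Delta$ and the loss unchanged, and it replaces $s_j$ by
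$$s_j+c_j\Delta^\top\eta. \tag{3}$$
If $\theta$ is a local minimum, so is $\theta_\eta$ for small $\eta$, being a nearby point with the same loss. If $c_j\ne0$, the vectors (3) for small $\eta$ fill a neighborhood of $s_j$ in $S$.

## V. Local Minima with a Redundant First Layer

This section proves Theorem 6. The first step shows that, generically, critical points and the equalities among their pre-activations persist to first order. The second step uses this to constrain the masses and to exclude constant neurons. The third step shows that the masses determine the signal of a redundant neuron up to scale.

### A. Persistence of Critical Points

**Lemma 7.** *Let $G(\theta,y)$ be a smooth map into $\mathbb R^k$, where $\theta$ and $y$ range over open subsets of Euclidean spaces. For almost every $y$ the following holds. Whenever $G(\theta,y)=0$, for every $\dot y$ there is $\dot\theta$ with $dG(\dot\theta,\dot y)=0$.*

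*Proof.* For $I\subset\{1,\dots,k\}$, let $M_I$ be the set of points at which the components $G_i$, $i\in I$, vanish and have independent differentials. This is a smooth manifold. By Sard's theorem, almost every $y$ is a regular value of each of the finitely many projections $M_I\ni(\theta,y)\mapsto y$.

Fix such a $y$ and let $G(\theta,y)=0$. Choose $I$ so that the $dG_i$, $i\in I$, form a basis of the row space of $dG$ at this point. Then $(\theta,y)\in M_I$, so every $\dot y$ lifts to a tangent vector of $M_I$. That vector is annihilated by the chosen rows of $dG$, and hence by all rows. ∎

A **variation** is a triple $(\dot\theta,\dot X,\varphi)$. It changes the pre-activations at the rates
$$\dot z_{j\alpha}=\langle\dot w_j,\tilde x_\alpha\rangle+\langle w_j,(\dot x_\alpha,0)\rangle .$$
We call it **coherent** if $z_{j\alpha}=z_{k\beta}$ implies $\dot z_{j\alpha}=\dot z_{k\beta}$. We then write $\dot z(t)$ for the common rate at the value $t$. Let $E$ be the space of parameter directions $\xi$ for which $(\xi,0,0)$ is coherent, and write $\dot z_\xi(t)$ for their rates.

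Apply Lemma 7 with $y=(X,\omega)$, once for each partition of the index pairs $(j,\alpha)$. The map $G$ consists of $\nabla_\theta\mathcal L$ and of the differences $z_{j\alpha}-z_{k\beta}$ within the blocks of the partition. For the rest of this section, fix $(X,\omega)$ outside the resulting null sets, with $X$ in general position. We then have:

> **(P)** At every critical point and for every $(\dot X,\varphi)$, there is a coherent variation $(\dot\theta,\dot X,\varphi)$ along which the derivative of $\nabla_\theta\mathcal L$ vanishes.

**Lemma 8.** *At a local minimum, let $F$ be the derivative of $\nabla_\theta\mathcal L$ along a coherent variation. If $F$ is orthogonal to $E$, then $F=0$.*

*Proof.* Subtract the variation that (P) provides for the same $(\dot X,\varphi)$. This gives $F=H\xi$, where $H$ is the Hessian and $\xi\in E$. Thus $\xi^\top H\xi=\langle F,\xi\rangle=0$. Since $H$ is positive semidefinite, $H\xi=0$. ∎

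### B. Masses and Constant Neurons

**Lemma 9.** *At a local minimum, let $\pi:\mathcal T\to\mathbb R$ satisfy $\sum_t\mu(t)\pi(t)\dot z_\xi(t)=0$ for all $\xi\in E$. Then $s_j\circ\pi(z_j)$ is a dependency for every $j$.*

*In particular, if neuron $j$ is not constant and $s_{j\alpha}\ne0$, then $\mu(z_{j\alpha})\neq0$.*

*Proof.* By richness, choose $\varphi$ with $\varphi=0$ and $\varphi'=\pi$ on $\mathcal T$. The variation $(0,0,\varphi)$ is coherent and has $\dot A=0$. By (1), the derivative $F$ of the gradient has only the components
$$F_{w_j}=\sum_\alpha s_{j\alpha}\,\pi(z_{j\alpha})\,\tilde x_\alpha .$$
For $\xi\in E$ we get $\langle F,\xi\rangle=\sum_t\mu(t)\pi(t)\dot z_\xi(t)=0$. Lemma 8 gives $F=0$, which is the first claim.

If $\mu(t)=0$, we may take $\pi$ to be the indicator of $t$. The restriction of $s_j$ to $\{\alpha:z_{j\alpha}=t\}$ is then a dependency. For a non-constant neuron it vanishes, by (G1) and (G2). ∎

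**Lemma 10.** *A local minimum with $\Delta\ne0$ has no constant neuron in the first layer.*

*Proof.* Suppose neuron $j$ is constant, with pre-activation $t_0$. Then $a_j$ is a multiple of $\mathbf 1$, so after a small shear we may assume $s_j\ne0$. By (1), $s_j$ is a dependency. In particular $N\ge d+2$, and the $\tilde x_\alpha$ span $\mathbb R^{d+1}$.

Choose $\dot X$ with $\sum_\alpha s_{j\alpha}\dot x_\alpha\ne0$. By (P), there is $\dot w$ for which the rates $\dot z$ are coherent. Keep $V,b,\psi$ fixed. For a function $\pi$ to be chosen, take $\varphi$ with
$$\varphi(t)=-\sigma'(t)\dot z(t),\qquad \varphi'(t)=-\sigma''(t)\dot z(t)+\pi(t)\qquad(t\in\mathcal T).$$
Along this coherent variation $\dot A=0$, and $\sigma'(z_{k\alpha})$ changes at the rate $\pi(z_{k\alpha})$. The derivative $F$ of the gradient therefore has only the components
$$F_{w_k}=g_k+\sum_\alpha s_{k\alpha}\pi(z_{k\alpha})\tilde x_\alpha,\qquad g_k=\sum_\alpha s_{k\alpha}\sigma'(z_{k\alpha})\,(\dot x_\alpha,0).$$
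For $\xi\in E$ with first-layer components $\xi_k$, this gives
$$\langle F,\xi\rangle=\sum_k\langle g_k,\xi_k\rangle+\sum_t\pi(t)\,\mu(t)\dot z_\xi(t). \tag{4}$$

We claim that the first sum vanishes whenever $\mu(t)\dot z_\xi(t)=0$ for all $t$. There are three kinds of neuron $k$.

- If $s_k=0$, then $g_k=0$.
- If $k$ is constant, coherence makes $\langle\xi_k,\tilde x_\alpha\rangle$ independent of $\alpha$. The first $d$ coordinates of $\xi_k$ then vanish, so $\langle g_k,\xi_k\rangle=0$.
- Otherwise, $s_k$ has at least $d+2$ nonzero entries by (1) and (G1). The corresponding masses are nonzero by Lemma 9. So $\langle\xi_k,\tilde x_\alpha\rangle=0$ at these indices, and $\xi_k=0$.

As a linear functional on $E$, the first sum in (4) is therefore a combination of the functionals $\xi\mapsto\mu(t)\dot z_\xi(t)$. We can thus choose $\pi$ so that (4) vanishes on $E$. Lemma 8 then gives $F=0$. However, since $s_j$ is a dependency,
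$$F_{w_j}=\sigma'(t_0)\sum_\alpha s_{j\alpha}(\dot x_\alpha,0)\neq0 .$$
This is a contradiction. ∎

**Lemma 11.** *A shear of a local minimum does not change the masses.*

*Proof.* Let $\xi=\theta_\eta-\theta$. The loss is constant on the line through $\theta$ in direction $\xi$. So $\xi^\top H\xi=0$, and hence $H\xi=0$.

For any $\varphi$, property (P) gives $\dot\theta$ with $H\dot\theta+\nabla_\theta\partial_\varphi\mathcal L=0$. Pairing with $\xi$ yields $\partial_\xi\partial_\varphi\mathcal L=0$. Along the line the $z_{j\alpha}$ are fixed, and by (3) the masses are affine functions of the position. Equation (2) therefore gives
$$\sum_t\big(\mu_\eta(t)-\mu(t)\big)\varphi(t)=0,$$
where $\mu_\eta$ denotes the masses at $\theta_\eta$. The values $\varphi(t)$ are arbitrary, so $\mu_\eta=\mu$. ∎

### C. The Signal of a Redundant Neuron

*Proof of Theorem 6.* Suppose that a local minimum has $\dim S\ge2$ and that $c_0\mathbf 1+\sum_kc_ka_k=0$ is a nontrivial relation. Choose $j\ge1$ with $c_j\ne0$. By Lemma 10, neuron $j$ is not constant.

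Let $\Sigma$ index the nonzero columns of $\Delta$, and let $\mathcal D$ be the space of dependencies supported in $\Sigma$. Small shears are local minima, and they move $s_j$ through an open subset of $S$. By (1), $\sigma'(z_j)\circ S\subset\mathcal D$. Hence $\dim\mathcal D\ge2$, and (G1) gives
$$|\Sigma|\ge d+3. \tag{5}$$

Consider any small shear whose $j$-th signal $s$ has no zero entry on $\Sigma$. These signals fill a nonempty open subset of $S$. Put $\mu_\alpha=\mu(z_{j\alpha})$ for $\alpha\in\Sigma$. These numbers are nonzero by Lemma 9, and they do not depend on the shear by Lemma 11. We will show that $s_\alpha/\mu_\alpha$ is constant on $\Sigma$. All these signals then lie on one line, which contradicts $\dim S\ge2$.

For $\lambda\in\mathcal D$, let $\bar\lambda(t)$ be the sum of the $\lambda_\alpha$ with $z_{j\alpha}=t$. Put $\pi(t)=\bar\lambda(t)/\mu(t)$ if $t=z_{j\alpha}$ for some $\alpha\in\Sigma$, and $\pi(t)=0$ otherwise. For $\xi\in E$,
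$$\sum_t\mu(t)\pi(t)\dot z_\xi(t)=\sum_\alpha\lambda_\alpha\langle\xi_j,\tilde x_\alpha\rangle=0 .$$
Lemma 9, applied at the sheared point, shows that
$$(T\lambda)_\alpha=\frac{s_\alpha}{\mu_\alpha}\,\bar\lambda(z_{j\alpha})\qquad(\alpha\in\Sigma)$$
defines a linear map $T:\mathcal D\to\mathcal D$. If $T\lambda=0$, then $\bar\lambda=0$, and $\lambda=0$ by (G2). So $T$ is bijective.

Suppose that $z_{j\alpha}=z_{j\beta}$ for distinct $\alpha,\beta\in\Sigma$. Every $\lambda\in T\mathcal D=\mathcal D$ then satisfies $\lambda_\alpha/s_\alpha=\lambda_\beta/s_\beta$. By (5), some $(d+2)$-subset of $\Sigma$ contains $\alpha$ but not $\beta$. Its dependency has $\lambda_\alpha\ne0$ and $\lambda_\beta=0$, which is impossible.

The values $z_{j\alpha}$ are thus distinct on $\Sigma$, and $T$ is entrywise multiplication by $s_\alpha/\mu_\alpha$. It preserves the line of dependencies supported on any given $(d+2)$-subset of $\Sigma$. This line is spanned by a vector with no zero entry on the subset, so $s_\alpha/\mu_\alpha$ is constant there. Any two indices of $\Sigma$ lie in a common such subset, so the ratio is constant on $\Sigma$. ∎

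## VI. Local Minima in Deep Networks

### A. Propagating the Rank through the Layers

*Proof of Theorem 2.* Theorem 6 applies with $Z$ the pre-activations of layer 2. For almost every $(X,\omega)$, every local minimum therefore has $\operatorname{rank}\Delta^2\le1$. By induction, it suffices to prove the following for $2\le l\le L-1$: if some local minimum has $\operatorname{rank}\Delta^{l+1}\ge2$, then some local minimum has $\operatorname{rank}\Delta^l\ge2$.

We use the notation of Section IV for layer $l$, with $S$ the row space of $\Delta^{l+1}$. Stationarity in $W^{l+1}$ and $b^{l+1}$ makes $\mathbf 1,a_1,\dots,a_{n_l}$ orthogonal to $S$. These vectors span at most $N-2$ dimensions, so their linear relations form a space of dimension at least two. A relation is determined by its coefficients $c_1,\dots,c_{n_l}$. Hence there are neurons $j,k$ and relations $c,c'$ with
$$(c_j,c_k)=(1,0),\qquad (c'_j,c'_k)=(0,1).$$

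Small shears along $c$ and $c'$ preserve local minimality. They move $s_j$ and $s_k$ independently through open subsets of $S$. Rows $j$ and $k$ of $\Delta^l$ are $\sigma_l'(z_j)\circ s_j$ and $\sigma_l'(z_k)\circ s_k$. Choose $s_j\neq0$. Since $\sigma_l'>0$, the two rows are dependent only when $s_k$ lies on one particular line. We can avoid that line because $\dim S\ge2$. ∎

*Proof of Corollary 3.* There are finitely many labelings, so one null set serves for all of them. Column $\alpha$ of $\Delta^L$ is $\operatorname{softmax}(f(x_\alpha))-e_{y_\alpha}$. It is negative in position $y_\alpha$ and positive elsewhere.

If all labels agree, the gradient with respect to $b^L$ is nonzero. Otherwise take two samples with different labels. In the positions of these two labels and of any third class, their columns have the signs $(-,+,+)$ and $(+,-,+)$. They are not proportional, so $\operatorname{rank}\Delta^L\ge2$ at every parameter value. Theorem 2 then excludes local minima. ∎

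*Proof of Corollary 4.* The residual matrix $R=\Delta^L/2$ has rank at most one. Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto the span of $\mathbf 1$ and the activation vectors of the last hidden layer. Stationarity in the output layer gives $R=-\bar Y(I-\Pi)$. Hence
$$\mathcal L=\|R\|_F^2=\|R\|_{\rm op}^2\le\|\bar Y\|_{\rm op}^2. \qquad ∎$$

### B. Networks with a Single Output

*Proof of Theorem 5.* The single row of $\Delta^L$ has support $\Sigma$. Suppose that $\Delta^{l+1}=\gamma\rho^\top$, where $\rho$ has support $\Sigma$ and $l\ge2$. Put $\gamma'=(W^{l+1})^\top\gamma$. Row $k$ of $\Delta^l$ is
$$\gamma'_k\;\sigma_0'(z^l_k)\circ\rho. \tag{6}$$
By Theorem 2, the nonzero rows are proportional. This proves (a) for layer $l$. It also shows that $\Delta^l$ has the same form as $\Delta^{l+1}$, so (a) follows by downward induction.

For (b) we may assume that $f$ is not constant. We now regard pre-activations as functions on $\mathbb R^d$, and we strengthen the induction hypothesis as follows: $f$ is obtained from $u=\sum_k\gamma_kz_k^{l+1}$ by a chain of single neurons. At the output layer this holds with $\gamma=1$ and $u=f$.

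We have $u=\sum_k\gamma_k'\sigma_0(z_k^l)+\text{const}$. Since $u$ is not constant, some $z=z^l_{k^*}$ with $\gamma'_{k^*}\ne0$ is not constant. For each $k$ with $\gamma_k'\ne0$, part (a) gives $\sigma_0'(z^l_k)=\kappa\,\sigma_0'(z)$ at the inputs in $\Sigma$, for some $\kappa>0$.

After merging neurons that compute the same function, both sides are analytic in $x$, in $\omega$ and in $P+1$ further parameters, one of which is $\kappa$. There are finitely many merged architectures and pairs of neurons. By Lemma A.1, the identity therefore holds on all of $\mathbb R^d$ for almost every $(X,\omega)$. Since $\sigma_0'(t)=1/(4\cosh^2(t/2))$, Lemma A.2 gives $z_k^l=\varepsilon_kz$ with $\varepsilon_k=\pm1$.

Put $C=\sum_k\gamma'_k\varepsilon_k$, summed over these $k$. From $\sigma_0(-t)=1-\sigma_0(t)$ we get $u=C\sigma_0(z)+\text{const}$, so $C\ne0$. By (6),
$$\Delta^l=\gamma'\,(\sigma_0'(z)\circ\rho)^\top,\qquad\text{and}\qquad \sum_k\gamma'_kz^l_k=Cz .$$
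This is the induction hypothesis for layer $l$. At layer 2, the function $\sum_k\gamma_k'z_k^2$ is an affine combination of the $k_1$ functions computed by the first layer. ∎

### C. A Discussion of Sharpness and Limitations

*Rank one occurs on an open set.* We use the construction of [10] with $d=1$ and one hidden layer. The seven functions
$$1,\quad\sigma_0,\quad\sigma_0',\quad x\sigma_0',\quad\sigma_0'',\quad x\sigma_0'',\quad x^2\sigma_0''$$
are linearly independent, as the orders of their complex poles show. Choose seven inputs on which they remain independent. Choose $r\in\mathbb R^7$ orthogonal to the first four, with $\sum_\alpha r_\alpha\sigma_0''(x_\alpha)\tilde x_\alpha\tilde x_\alpha^\top=I$. Take the squared loss with targets $y_\alpha=\sigma_0(x_\alpha)-\delta r_\alpha$.

For small $\delta>0$, the one-neuron network $f=\sigma_0$ is a critical point with positive loss and positive definite Hessian. The matrix $B=\sum_\alpha(f(x_\alpha)-y_\alpha)\sigma''(z_\alpha)\tilde x_\alpha\tilde x_\alpha^\top$ is positive definite too. By the implicit function theorem, such a point exists for all nearby $(X,\omega)$.

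Split the neuron into $n$ copies with positive output weights $v_j$. Any nearby parameter has $w_j=\bar w+u_j$ with $\sum_jv_ju_j=0$. Its loss exceeds that of the merged one-neuron network by
$$\sum_jv_j\,u_j^\top B'u_j+O(\|u\|^3)\ge0,$$
where $B'$ is close to $B$. So local minima with rank exactly one occur at every width, on an open set of $(X,\omega)$.

*Exceptional inputs must be excluded.* The next example is in the style of [5]. Take one hidden layer, inputs $\pm1,\pm2,\pm3$, class labels $|x|$ and the cross-entropy loss. Let every neuron be constant, at a value where $\sigma''>0$, with $v_j=e_1$. Choose the output bias so that all logits vanish. Then $\Delta$ has rank two and
$$\sum_\alpha\Delta_\alpha=\sum_\alpha x_\alpha\Delta_\alpha=0,\qquad \sum_\alpha x_\alpha^2\langle e_1,\Delta_\alpha\rangle=\tfrac{22}3 .$$
By convexity in the logits, a nearby parameter with $w_j=(u_j,t_j)$ raises the loss by at least
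$$\sum_j\Big(\tfrac12\sigma''(t_j)\,u_j^2\sum_\alpha x_\alpha^2\langle v_j,\Delta_\alpha\rangle+O(|u_j|^3)\Big)\ge0 .$$
This is a local minimum with three classes.

*What is not proved.* A statement for almost every $\omega$ does not decide the case $\omega=0$, where the first layer is exactly the sigmoid. The proof also needs the first activation to vary independently of the later ones. It covers independent perturbations in all layers, but not one perturbation shared by all layers. Finally, the results concern finite parameters. They do not exclude generalized minima at infinity of the kind found in [4], and they do not by themselves imply convergence of gradient descent.

## VII. Conclusion

For generic inputs and a generic first-layer activation, every local minimum of a deep and wide network has error matrices of rank at most one after the first layer. For scalar regression this explains the degeneracy of the known examples. With several regression outputs it bounds the loss of every local minimum. For classification with at least three classes it removes all local minima, at any depth and for any labels.

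## Appendix: Two Facts about Analytic Functions

The first lemma is a standard dimension count, in the spirit of [16].

**Lemma A.1.** *Let $F(x,\omega,p)$ be real analytic on $\mathbb R^d\times\Omega\times\mathbb R^M$. For almost every $(X,\omega)$ and every $p$, if $F(\cdot,\omega,p)$ vanishes at $M+1$ of the inputs, then it vanishes identically.*

*Proof.* Suppose it does not vanish identically. At each zero $x_\alpha$ there is then a multi-index $\nu_\alpha$ with $\partial_x^{\nu_\alpha}F=0$ and $\nabla_x\partial_x^{\nu_\alpha}F\ne0$. For a fixed choice of $M+1$ inputs and multi-indices, these conditions define a submanifold of codimension $M+1$ in the space of $(X,\omega,p)$. Its dimension is less than that of the space of $(X,\omega)$, so its projection is a null set. There are countably many choices. ∎

**Lemma A.2.** *Let $z,\hat z$ be pre-activation functions in a network whose activations are polynomials in the sigmoid. Suppose that $z$ is not constant and that $\cosh(\hat z/2)=\kappa\cosh(z/2)$ on $\mathbb R^d$ with $\kappa>0$. Then $\hat z=z$ or $\hat z=-z$.*

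*Proof.* If $\kappa=1$, then $(\hat z-z)(\hat z+z)=0$, and the claim follows from analyticity. Suppose that $\kappa\ne1$, and restrict to a line on which $z$ is not constant.

By induction over the layers, both functions extend holomorphically to $\mathbb C\setminus Q$ for a closed countable set $Q$. Indeed, each layer only adds the preimages of the poles of the sigmoid under non-constant holomorphic functions. The identity persists on this connected domain. Remove from $Q$ every point near which both functions extend holomorphically.

The solutions $\zeta$ of $\kappa\cosh(\zeta/2)=1$ form an unbounded set, and they satisfy $\sinh(\zeta/2)\neq0$. Wherever $z=\zeta$, we have $\sinh(\hat z/2)=0$. Differentiating the identity shows that $z'=0$ there. So $z$ takes none of these values with nonzero derivative.

The function $z$ has a non-removable isolated singularity. If $Q$ is empty, infinity is one. Otherwise $Q$ has an isolated point. If $z$ were bounded near that point, then $\operatorname{Re}\hat z$ would be bounded too, and both functions would extend across it.

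Near a pole, $z$ takes every sufficiently large value with nonzero derivative. Near an isolated essential singularity, it takes all but at most four values with nonzero derivative, by Nevanlinna's theorem on totally ramified values [18]. Both cases contradict the previous paragraph but one. ∎
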